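\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[mathscr]{eucal}

\newcommand{\tensor}[1]{\boldsymbol{\mathscr{#1}}}
\newcommand{\tG}{\tensor{G}}
\newcommand{\tH}{\tensor{H}}
\newcommand{\tX}{\tensor{X}}
\newcommand{\tY}{\tensor{Y}}
\newcommand{\tZ}{\tensor{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\Real}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
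\DeclareMathOperator{\col}{col}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Rank Splitting for CANDECOMP/PARAFAC:\\ A Proof by Two Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block deflation replaces the CANDECOMP/PARAFAC decomposition (CPD) of a tensor by CPDs of two smaller tensors. It rests on a theorem of Phan, Tichavsk\'y and Cichocki: if a rank-$R$ tensor with two factor matrices of full column rank is the sum of two Tucker blocks of sizes $K$ and $R-K$, then the cores have ranks $K$ and $R-K$. In this paper, we prove the theorem by extending a basis and counting terms. A projection in one mode removes the second block, and a projection in another mode removes $R-K$ rank-1 terms without changing the first block. The proof needs neither normalisation nor uniqueness of the CPD, and it shows that the original assumption on the multilinear rank can be dropped.
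\end{abstract}

\section{Introduction}

When a matrix of rank $R$ is the sum of two matrices whose column spaces have dimensions at most $K$ and $R-K$, the summands have ranks exactly $K$ and $R-K$. For tensors this can fail, because the rank of a tensor may exceed all of its dimensions. Deflation of tensors is therefore delicate, and even subtraction of a best rank-1 approximation may raise the rank \cite{Stegeman}.

Phan, Tichavsk\'y and Cichocki based deflation on a decomposition into two Tucker blocks, first with a block of size one \cite{Part1}, then with blocks of any size \cite{Part3}. Their rank splitting theorem \cite[Theorem~1]{Part3} says that the blocks have the expected ranks when two factor matrices have full column rank. Its proof normalises the blocks through QR and singular value decompositions, extracts a set of rank-1 terms in each of two modes, and matches these by repeated appeals to uniqueness of the CPD. The assumptions do not guarantee this uniqueness (Example~\ref{ex1}). Tools which tolerate the non-unique case exist, such as the generalised eigenspaces of \cite{Evert} and the uniqueness theorem of Koiran and Oliveira \cite{Koiran}, but they require the spectral theory of matrix pencils or the Krull--Schmidt theorem.

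This paper gives a proof which does not try to identify the rank-1 terms of a block. It only bounds their number, and for this it is enough to know that independent vectors can be extended to a basis.

The idea of deleting rank-1 terms by a linear map which preserves the tensor of interest is not new. It is the substitution method of algebraic complexity \cite{Pan,Alexeev}. The closest earlier use known to us is by Buczy\'nski, Postinghel and Rupniewski \cite[Lemmas~2.8 and~3.5]{BPR}. Their inequality for direct sums implies the rank splitting theorem for order-3 tensors whose blocks occupy independent subspaces in all three modes. Li \cite[Proposition~3.3]{Li} applies projections of the same kind to direct sums of any order. In rank splitting the blocks may overlap in all but two modes. Our contribution is to observe that the two full-rank factor matrices supply exactly the two projections which the method needs, so that the whole theorem follows from one identity. No result of the cited papers is used in the proofs.

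Section~\ref{sec:prelim} fixes the notation and states the theorem, whose complete proof is Appendix~\ref{app:thm}. Section~\ref{sec:terms} gives a condition under which the blocks consist of the given rank-1 terms. Examples in Section~\ref{sec:examples} examine the assumptions, and conclusions are drawn in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

Our notation follows \cite{Part3}. Tensors, matrices and vectors are written as $\tY$, $\bB$ and $\bb$, respectively, and tensors have size $I_1\times\cdots\times I_N$ with $N\ge3$. The symbols $\circ$ and $\otimes$ stand for the outer and Kronecker products, and $\col\bB$ for the column space of $\bB$. The product $\tY\times_n\bP$ multiplies every mode-$n$ fibre of $\tY$ by $\bP$, and $\tY\times\{\bP_n\}$ abbreviates $\tY\times_1\bP_1\cdots\times_N\bP_N$.

The rank of a tensor is the least number of outer products of vectors which sum to it. A tensor $\tY$ of rank $R$ thus has a Kruskal form
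\begin{equation}\label{eq:cp}
\tY=\sum_{r=1}^R\beta_r\,\bb^{(1)}_r\circ\bb^{(2)}_r\circ\cdots\circ\bb^{(N)}_r
\end{equation}
in which no term is zero. Its factor matrices are $\bB^{(n)}=[\bb^{(n)}_1,\ldots,\bb^{(n)}_R]$. We consider a decomposition of the same tensor into two blocks,
\begin{equation}\label{eq:btd}
\tY=\tX+\tZ,\qquad \tX=\tG\times\{\bU^{(n)}\},\qquad \tZ=\tH\times\{\bV^{(n)}\},
\end{equation}
where $\bU^{(n)}\in\Real^{I_n\times K}$, $\bV^{(n)}\in\Real^{I_n\times(R-K)}$ and $0<K<R$. As in \cite{Part3}, the Tucker form of a block requires its factor matrices $\bU^{(n)}$ or $\bV^{(n)}$ to have full column rank.

Multiplication by $\bP$ in mode $n$ replaces $\bb^{(n)}_r$ by $\bP\bb^{(n)}_r$ in (\ref{eq:cp}), and $\bU^{(n)}$, $\bV^{(n)}$ by $\bP\bU^{(n)}$, $\bP\bV^{(n)}$ in (\ref{eq:btd}). In particular, a mode product never increases the rank.

\begin{theorem}[Rank splitting]\label{thm}
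Let a rank-$R$ tensor $\tY$ satisfy (\ref{eq:cp}) and (\ref{eq:btd}), and let two of the matrices $\bB^{(n)}$ have full column rank. Then
\[
\rank\tX=K,\qquad \rank\tZ=R-K .
\]
For blocks in Tucker form, also $\rank\tG=K$ and $\rank\tH=R-K$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:thm}.
\end{proof}

The last assertion is Theorem~1 of \cite{Part3}, without its assumptions that $K\le R-K$ and that $\tG$ has multilinear rank-$(K,\ldots,K)$. We state it for real tensors, but the proof is valid over every field.

\section{Rank-1 Components of the Blocks}\label{sec:terms}

Theorem~\ref{thm} shows that any CPDs of $\tG$ and $\tH$ combine into a CPD of $\tY$ with $R$ terms. The proof in \cite{Part3} asserts more than the theorem does, namely that $\tX$ consists of $K$ of the terms in (\ref{eq:cp}). This needs an additional assumption. Number the modes so that $\bB^{(1)}$ and $\bB^{(2)}$ have full column rank, and put
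\[
\bc_r=\bb^{(N)}_r\otimes\cdots\otimes\bb^{(3)}_r,\qquad r=1,\ldots,R.
\]

\begin{proposition}[Identification of the blocks]\label{prop}
Under the assumptions of Theorem~\ref{thm}, suppose that no two of the vectors $\bc_r$ are collinear. Then $\tX$ is the sum of $K$ terms of (\ref{eq:cp}), and $\tZ$ is the sum of the others.
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{app:prop}.
\end{proof}

The added condition is the one in Jennrich's uniqueness theorem (see \cite[Theorem~1.1]{Koiran}). The proof expresses $\tX$ both as a mode-1 and as a mode-2 product of $\tY$, a situation studied in general by Domanov and De~Lathauwer \cite{Domanov}. Theorem~\ref{thm} does not depend on the proposition.

\section{Examples}\label{sec:examples}

Below, $\be_j$ are standard basis vectors, and $\bE_{jk}=\be_j\be_k^T$ are of size $2\times2$.

\begin{example}[A block which is not made of the given terms]\label{ex1}
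Let $R=2$, $K=1$, $\bu=(\be_1+\be_2)/\sqrt2$ and $\bv=(\be_1-\be_2)/\sqrt2$. For any unit vector $\bc$,
\[
\tY=\be_1\circ\be_1\circ\bc+\be_2\circ\be_2\circ\bc
=\bu\circ\bu\circ\bc+\bv\circ\bv\circ\bc .
\]
Take the first expression as (\ref{eq:cp}) and the second as (\ref{eq:btd}). All assumptions of \cite[Theorem~1]{Part3} hold, and both blocks have rank one. However, neither block is a term of the first expression. Hence the identification of terms in the original proof fails for this tensor, and the additional assumption in Proposition~\ref{prop} cannot be omitted.
\end{example}

\begin{example}[Only one factor matrix of full column rank]\label{ex2}
Let $\tY$ be the $4\times2\times2$ tensor with slices $\bI_2$, $\bE_{12}$, $\bE_{11}-\bE_{22}$ and $\bE_{21}$. These are independent, so the mode-1 matricization of $\tY$ has four independent columns $\by_{jk}$. Thus $\tY=\sum_{j,k}\by_{jk}\circ\be_j\circ\be_k$ has rank $4$, and its first factor matrix has full column rank.

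Split $\tY$ with $\bU^{(1)}=[\be_1,\be_2]$, $\bV^{(1)}=[\be_3,\be_4]$ and identity matrices in the other modes. The core $\tG$ has slices $\bI_2$ and $\bE_{12}$, and multilinear rank-$(2,2,2)$. If its rank were $2$, we would have $\bI_2=\bA\bD_1\bC^T$ and $\bE_{12}=\bA\bD_2\bC^T$ with $2\times2$ matrices $\bA$, $\bC$ and diagonal $\bD_1$, $\bD_2$. Then $\bE_{12}=\bA\bD_2\bD_1^{-1}\bA^{-1}$ would be diagonalisable, which it is not. One factor matrix of full column rank is therefore insufficient.
\end{example}

\begin{example}[Blocks which are not in Tucker form]\label{ex3}
Let $\tY=\sum_{r=1}^4\be_r\circ\be_r\circ\bc$ with $\bc\ne\boldsymbol0$, and let both $\tG$ and $\tH$ have frontal slices $\bI_2$ and $\bE_{12}$. Then (\ref{eq:btd}) holds with
\[
\bU^{(1)}=\bU^{(2)}=[\be_1,\be_2],\quad
\bV^{(1)}=\bV^{(2)}=[\be_3,\be_4],\quad
\bU^{(3)}=\bV^{(3)}=[\bc,\boldsymbol0].
\]
The blocks have rank $2$, whereas the cores have larger rank by Example~\ref{ex2}. The statement about the cores, here as in \cite{Part3}, thus needs the convention that Tucker factors have full column rank.
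\end{example}

\section{Conclusions}\label{sec:concl}

The rank splitting theorem follows from two projections. One factor matrix of full column rank allows us to remove a block, and the other allows us to remove as many rank-1 terms as the size of that block. The argument covers tensors of any order whose CPD need not be unique. A uniqueness condition enters only when the blocks are required to consist of prescribed rank-1 terms.

\appendices

\section{Proof of Theorem~\ref{thm}}\label{app:thm}

\begin{proof}
Number the modes so that $\bB^{(1)}$ and $\bB^{(2)}$ have full column rank.

\emph{Step 1: removing the second block.}
Fix $r$. Multiply $\tY$ in mode 1 by the $r$-th row of a left inverse of $\bB^{(1)}$, and in each mode $n\ge3$ by a row vector which maps $\bb^{(n)}_r$ to $1$. The result is $\beta_r\bb^{(2)}_r$ by (\ref{eq:cp}), and it lies in $\col[\bU^{(2)},\bV^{(2)}]$ by (\ref{eq:btd}). The span of the $R$ columns of $[\bU^{(2)},\bV^{(2)}]$ thus contains $R$ independent vectors, so these columns are independent. Hence there is a matrix $\bQ$ with
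\[
\bQ\,\bU^{(2)}=\bU^{(2)},\qquad \bQ\,\bV^{(2)}=\mathbf 0 .
\]

\emph{Step 2: removing $R-K$ terms.}
Extend a basis of $\col\bU^{(1)}$ to a basis of $\col[\bU^{(1)},\bB^{(1)}]$ by adding columns of $\bB^{(1)}$. The first space has dimension at most $K$ and the second at least $R$, so at least $R-K$ columns are added. Let $\bP$ be a matrix which fixes the initial basis and maps the added columns to zero. Then $\bP\,\bU^{(1)}=\bU^{(1)}$, and at most $K$ of the vectors $\bP\bb^{(1)}_r$ are non-zero.

\emph{Step 3: counting.}
Evaluating $\tY\times_1\bP\times_2\bQ$ from (\ref{eq:btd}) and from (\ref{eq:cp}) gives
\begin{equation}\label{eq:key}
\tX=\sum_{r=1}^R\beta_r\,(\bP\bb^{(1)}_r)\circ(\bQ\bb^{(2)}_r)\circ\bb^{(3)}_r\circ\cdots\circ\bb^{(N)}_r .
\end{equation}
At most $K$ terms are non-zero, so $\rank\tX\le K$. Exchanging the two blocks gives $\rank\tZ\le R-K$. Since $R=\rank\tY\le\rank\tX+\rank\tZ$, both bounds are equalities.

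For blocks in Tucker form, each $\bU^{(n)}$ has a left inverse $\bU^{(n)\dagger}$. From $\tX=\tG\times\{\bU^{(n)}\}$ and $\tG=\tX\times\{\bU^{(n)\dagger}\}$ we get $\rank\tG=\rank\tX$. Likewise $\rank\tH=\rank\tZ$.
\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

\begin{proof}
Merge modes $3,\ldots,N$ into one, and take $\bQ$ from Step~1 of Appendix~\ref{app:thm}. That step shows that $\col\bB^{(2)}=\col[\bU^{(2)},\bV^{(2)}]$, and $\bQ$ acts on this space as a projection of rank $K$. The same step with modes 1 and 2 exchanged gives a matrix $\bQ'$ with $\bQ'\bU^{(1)}=\bU^{(1)}$ and $\bQ'\bV^{(1)}=\mathbf0$. Therefore
\begin{equation}\label{eq:two}
\tY\times_2\bQ=\tX=\tY\times_1\bQ' .
\end{equation}
Let $\bff_r^T$ and $\bg_s^T$ be the rows of left inverses of $\bB^{(1)}$ and $\bB^{(2)}$, respectively. Multiplying (\ref{eq:two}) by $\bff_r^T$ in mode 1 and by $\bg_s^T$ in mode 2 yields
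\[
\beta_r\,(\bg_s^T\bQ\,\bb^{(2)}_r)\,\bc_r=\beta_s\,(\bff_r^T\bQ'\bb^{(1)}_s)\,\bc_s .
\]
For $s\ne r$ the vectors $\bc_r$ and $\bc_s$ are independent, so $\bg_s^T\bQ\,\bb^{(2)}_r=0$. As $\bQ\,\bb^{(2)}_r$ lies in $\col\bB^{(2)}$, it follows that $\bQ\,\bb^{(2)}_r=q_r\bb^{(2)}_r$ for a scalar $q_r$. The numbers $q_r$ are the eigenvalues of a projection of rank $K$, so $K$ of them equal one and the others vanish. By (\ref{eq:two}),
\[
\tX=\sum_{r:\,q_r=1}\beta_r\,\bb^{(1)}_r\circ\cdots\circ\bb^{(N)}_r ,
\]
and $\tZ=\tY-\tX$ is the sum of the remaining terms.
\end{proof}

\begin{thebibliography}{10}

\bibitem{Stegeman}
A.~Stegeman and P.~Comon, ``Subtracting a best rank-1 approximation may increase tensor rank,'' \emph{Linear Algebra Appl.}, vol.~433, pp.~1276--1300, 2010.

\bibitem{Part1}
A.-H. Phan, P.~Tichavsk\'y, and A.~Cichocki, ``Tensor deflation for CANDECOMP/PARAFAC---Part I: Alternating subspace update algorithm,'' \emph{IEEE Trans. Signal Process.}, vol.~63, no.~22, pp.~5924--5938, 2015.

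\bibitem{Part3}
A.-H. Phan, P.~Tichavsk\'y, and A.~Cichocki, ``Tensor deflation for CANDECOMP/PARAFAC. Part 3: Rank splitting,'' arXiv:1506.04971, 2015.

\bibitem{Evert}
E.~Evert, M.~Vandecappelle, and L.~De~Lathauwer, ``A recursive eigenspace computation for the canonical polyadic decomposition,'' arXiv:2112.08303, 2021.

\bibitem{Koiran}
P.~Koiran and R.~Oliveira, ``Tensor decomposition beyond uniqueness, with an application to the minrank problem,'' arXiv:2510.26587, 2025.

\bibitem{Pan}
V.~Ya. Pan, ``Methods of computing values of polynomials,'' \emph{Russian Math. Surveys}, vol.~21, no.~1, pp.~105--136, 1966.

\bibitem{Alexeev}
B.~Alexeev, M.~Forbes, and J.~Tsimerman, ``Tensor rank: Some lower and upper bounds,'' arXiv:1102.0072, 2011.

\bibitem{BPR}
J.~Buczy\'nski, E.~Postinghel, and F.~Rupniewski, ``On Strassen's rank additivity for small three-way tensors,'' arXiv:1902.06582, 2019.

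\bibitem{Li}
J.~Li, ``Rank and border rank additivity of complex tensors with a Hankel summand,'' arXiv:2610.24982, 2026.

\bibitem{Domanov}
I.~Domanov and L.~De~Lathauwer, ``From computation to comparison of tensor decompositions,'' arXiv:1912.04694, 2019.

\end{thebibliography}

\end{document}
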